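\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Overlapping community detection in weighted networks\\ without pure nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the weighted degree-corrected mixed membership (WDCMM) model, Qing proved that all memberships can be estimated with error of order $\eps=\sqrt{\gamma\log n}/(\sigma_K(P)\sqrt{\rho n})$ when every community has a pure node. We remove the pure-node assumption. For arbitrary memberships, a spectral algorithm with no tuning parameter has error of order $\omega(C\eps)$, where $\omega$ is an explicit geometric modulus. This modulus is linear when pure nodes exist. It is also linear in many networks where no node puts much more than $2/K$ of its weight on any of the $K$ communities. The bound is minimax optimal over classes defined by a concave bound on $\omega$. For sufficiently scattered memberships with margin $r$, the minimax error is of order $\eps/r$ when $\eps\le cr^2$ and jumps to a constant when $\eps\ge Cr^2$. For memberships drawn from a density bounded above and below, the error is $O(\eps+\log n/n)$, while any method that declares some node pure has error at least of order $n^{-1/(K-1)}$.
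\end{abstract}

\noindent\textbf{Keywords:} Overlapping community detection, weighted networks, pure nodes, minimax rates

\section{Introduction}\label{SecIntro}
In many networks a node takes part in several communities, and the aim is to estimate its share in each. The mixed membership stochastic blockmodel (MMSB) \cite{MMSB} describes such networks when edges are binary. The degree-corrected mixed membership (DCMM) model \cite{JKL} adds node heterogeneity, and the WDCMM model of Qing \cite{Qing} allows general edge weights. Theorem 1 of \cite{Qing} bounds the largest node-wise error of the spectral algorithm ScD, which is the SVM-cone method of \cite{MaoSVM}, by $O(\eps)$.

That theorem needs a \emph{pure} node in every community, that is, a node belonging to no other community. The same requirement underlies the node-wise bounds of \cite{JKL,MaoSVM,MaoJASA} and the near-optimal rates of Ke and Wang \cite{KeWang} under severe degree heterogeneity. Recent multilayer work \cite{ParkArroyo} also rests on corner estimation. The requirement is restrictive. If memberships are drawn from a density on the simplex, there is almost surely no pure node. For a density bounded above and below, the purest node is about $n^{-1/(K-1)}$ away from a corner.

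Much less is known without pure nodes. The methods of \cite{AGHK,MV} assume Dirichlet memberships and have no degree correction. Volume criteria identify a noiseless factorization under the \emph{sufficiently scattered} condition \cite{Lin,HFS,FHS}, and Huang and Fu \cite{HuangFu} applied this idea to MMSB. In the presence of noise, Ge and Zou \cite{GeZou} work with well-populated faces, and Javadi and Montanari \cite{JM} derive a linear error bound for archetypal analysis from a quantitative uniqueness assumption. Chen et al.\ \cite{CHYL} analyze topic models under a scattering condition whose parameters are tied to the noise level. The closest stability result is that of Barbarino, Gillis and Saha \cite{BGS}, for minimum-volume factorization under scattering with a margin. Their general bound grows like the square root of the noise level. We know of no work that determines the node-wise error in a degree-corrected network without pure nodes. Our contributions are the following.
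\begin{itemize}
\item We bound the node-wise error for arbitrary memberships (Theorem \ref{Main}). The result contains the rate of \cite{Qing} and extends it to a class that includes memberships which are not even sufficiently scattered. It also drops the assumption that $P$ is well conditioned.
\item Under scattering with margin $r$, we obtain the error $\eps/r$, which is linear in the noise level. For fixed $r$, this takes $O(n)$ operations after the eigendecomposition.
\item We prove matching lower bounds (Theorem \ref{Minimax}). In particular, the minimax error under scattering jumps from order $r$ to order one when $\eps$ is of order $r^2$.
\item For memberships drawn from a density, we replace the error floor $n^{-1/(K-1)}$ of ScD by $\log n/n$.
\end{itemize}

Section \ref{SecModel} sets up the model and the modulus, and Section \ref{SecAlg} describes the algorithm. Section \ref{SecMain} gives the upper bound with examples, Section \ref{SecLower} gives the lower bounds, and Section \ref{SecEnd} concludes. The proofs are collected in the appendices.

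\section{The WDCMM model without pure nodes}\label{SecModel}
We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, and $\sigma_K$ for the $K$-th largest singular value. The all-ones vector is $\one$, the probability simplex in $\mathbb{R}^K$ is $\Delta$, and $\mathcal{P}$ always denotes a permutation matrix. Inequalities between vectors or matrices are entrywise.

\begin{defin}
Let $K\ge2$ be known. Let $\Pi\in\mathbb{R}^{n\times K}$ have rank $K$ and rows in $\Delta$. Let $P\in\mathbb{R}^{K\times K}$ be symmetric and nonsingular with unit diagonal, and let $\Theta=\diag(\theta)$ with all $\theta(i)>0$. A symmetric random matrix $A$ follows WDCMM if its entries on and above the diagonal are independent and
\[
\mathbb{E}A=\Omega:=\Theta\Pi P\Pi'\Theta .
\]
\end{defin}
This is the model of \cite{Qing} with the pure-node requirement deleted. Put $P_{\max}=\max_{k,l}|P(k,l)|$. The loss is the one used there:
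\[
L(\hat\Pi,\Pi)=\min_{\mathcal{P}}\max_{1\le i\le n}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1 .
\]

Without pure nodes, $\Omega$ has many factorizations. To compare them, we rescale every community to have the same total weight:
\begin{equation}\label{DefX}
S=\diag(\Pi'\theta/n),\qquad X=\Theta\Pi S^{-1},\qquad \D=\{a\in\mathbb{R}^K:\ Xa\ge0,\ \one'a=1\}.
\end{equation}
Then $\Omega=X(SPS)X'$, and every column of $X$ has mean one. The set $\D$ is a bounded polytope that contains $\Delta$. The nonnegative $n\times K$ matrices with unit column means and the same column space as $\Omega$ are exactly the matrices $XM$, where $M$ is invertible with columns in $\D$.

\begin{defin}
Let $\dist(M)=\min_{\mathcal{P}}\max_k\|(M-\mathcal{P})e_k\|$. The \emph{volume modulus} is
\[
\omega(\delta)=\max\{\dist(M):\ M\text{ has columns in }\D,\ |\det M|\ge1-\delta\},\qquad\delta\ge0 .
\]
The \emph{volume gap} is $g=1-\max|\det V|$, where $V$ ranges over the $K\times K$ matrices whose columns are vertices of $\D$ and which are not permutation matrices.
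\end{defin}

\begin{defin}
For $0\le r\le1$, let $B_r=\{x\in\Delta:\|x\|^2\le\frac1{K-1}+r^2\}$. The network is \emph{$r$-scattered} if the cone generated by the rows of $X$ contains $B_r$.
\end{defin}
The set $B_0$ is the ball inscribed in $\Delta$, so $r=0$ is the containment required by the sufficiently scattered condition. Since $B_1=\Delta$, the case $r=1$ is the pure-node condition. Up to parametrization, the intermediate conditions are those of \cite{Lin,BGS}, applied here to $X$.

\begin{rem}
The model is identifiable on the class $\{\omega(0)=0\}$. Indeed, two members with the same $\Omega$ have normalized factors $X$ and $XM$. One of $|\det M|$ and $|\det M^{-1}|$ is at least one, so $M$ is a permutation. The unit diagonal of $P$ then determines $S$, and hence $\Theta$ and $\Pi$.

For positive definite $P$, this class is as large as possible apart from ties. If $M$ maximizes $|\det M|$, then $XM$ gives a WDCMM representation of the same $\Omega$, because the new middle factor has a positive diagonal. This representation lies in the class whenever the maximizer is unique up to column order.
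\end{rem}

\begin{rem}
Under degree correction, scattering of $\Pi$ itself does not identify the model, which is why we rescale in \eqref{DefX}. For $0<t<1/2$, take $P(1,2)=1-\frac1{2t^2}$, $P(1,3)=-\frac1{2t}$, $P(2,3)=0$, and
\[
Z=\begin{pmatrix}1&0&0\\0&1&0\\t&0&1\\0&t&1\end{pmatrix},\qquad
\bar Z=\begin{pmatrix}1&0&0\\1&1/t&0\\0&0&t\\0&1&t\end{pmatrix},\qquad
F=\begin{pmatrix}1&-t&1\\0&t&0\\0&0&1/t\end{pmatrix}.
\]
Then $Z=\bar ZF'$, and $\bar P=F'PF$ is nonsingular with unit diagonal. So $ZPZ'=\bar Z\bar P\bar Z'$ are two WDCMM representations of one matrix. In both, the convex hull of the memberships contains every $\pi\in\Delta$ with $\max_k\pi(k)\le1/(1+t)$. Yet node 4 shares its main community with node 3 in the first and with node 2 in the second.
\end{rem}

Three questions guide the rest of the paper.
\begin{itemize}
\item[Q (1)] How can $\Pi$ be estimated when there is no pure node to look for?
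\item[Q (2)] When does the rate of \cite{Qing} survive, and what replaces it otherwise?
\item[Q (3)] Can any estimator do better?
\end{itemize}

\section{Algorithm}\label{SecAlg}
We start Q (1) with the oracle case. Let $\Omega=U\Lambda U'$ be the compact eigendecomposition, so that $X=UQ_0$ with $Q_0=U'X$. Consider the program
\begin{equation}\label{Program}
\text{maximize }|\det Q|\ \text{ over }Q\in\mathbb{R}^{K\times K}\quad\text{subject to}\quad UQ\ge0,\quad\one'UQ=n\one' .
\end{equation}
The feasible matrices are $Q=Q_0M$ with the columns of $M$ in $\D$. If $\omega(0)=0$, the solution is therefore $Q_0$ up to column order. Moreover, $Q_0^{-1}\Lambda(Q_0^{-1})'=SPS$ has the same diagonal as $S^2$, and $UQ_0S=\Theta\Pi$. Normalizing rows returns $\Pi$ exactly. Algorithm \ref{Alg} carries out these steps on $A$.

\begin{algorithm}[h]
\caption{MaxDet}\label{Alg}
\begin{algorithmic}[1]
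\Require $A$ and $K$.
\Ensure $\hat\Pi$.
\State Compute the $K$ eigenvalues of $A$ of largest magnitude and their orthonormal eigenvectors, giving $\hat\Lambda$ and $\hat U$.
\State Let $\hat Q$ solve \eqref{Program} with $\hat U$ in place of $U$.
\State Let $\hat S$ be diagonal with $\hat S(k,k)=|e_k'\hat Q^{-1}\hat\Lambda(\hat Q^{-1})'e_k|^{1/2}$, and put $\hat Z=\hat U\hat Q\hat S$.
\State Return $\hat\Pi(i,:)=\hat Z(i,:)/\|\hat Z(i,:)\|_1$. If a step is undefined, return uniform memberships.
\end{algorithmic}
\end{algorithm}

The determinant is linear in each column. Step 2 can thus be solved by a search over the vertices of a polytope with at most $n^{K-1}$ vertices, which takes polynomial time for fixed $K$.

There is also a \emph{fast version}. For each $w$ in a $\zeta$-net of the unit sphere of $\mathbb{R}^K$, maximize $w'q$ subject to $\hat Uq\ge0$ and $\one'\hat Uq=n$. Then form $\hat Q$ from the $K$ solutions with the largest absolute determinant. Linear programs in fixed dimension take linear time \cite{Megiddo}, so this costs $O(n)$ for fixed $K$ and $\zeta$.

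\begin{rem}
(Comparison to existing approaches) The determinant criterion with column normalization is due to Huang, Fu and Sidiropoulos \cite{HFS,FHS}, who also use Hadamard's inequality to prove identifiability. The view through polar polytopes is developed in \cite{ABG}. What is new here is the error analysis and its optimality. ScD uses the same $\hat U$ and $\hat\Lambda$ and a similar final rescaling, but it takes $K$ observed rows as corners. MaxDet fits the facets of the cone, so its corners may be far from every row.
\end{rem}

\section{Asymptotic Consistency}\label{SecMain}
This section answers Q (2). As in \cite{Qing}, let $\gamma=\max_{i,j}\mathrm{Var}(A(i,j))/(\theta(i)\theta(j))$. We keep the two noise assumptions of that paper, with the probability in the first made explicit.

\begin{assum}\label{A1}
There is a nonrandom $\tau$, which may depend on $n$, such that $\max_{i,j}|A(i,j)-\Omega(i,j)|\le\tau$ with probability $1-o(n^{-5})$.
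\end{assum}
\begin{assum}\label{A2}
$\gamma\theta_{\max}\|\theta\|_1\ge\tau^2\log n$, where $\theta_{\max}=\max_i\theta(i)$.
\end{assum}
\begin{con}\label{C1}
$K$ is fixed. For a constant $c_0\ge1$ and some $\rho>0$, we have $\sigma_K(\Pi'\Pi)\ge n/c_0$ and $\sqrt\rho/c_0\le\theta(i)\le c_0\sqrt\rho$ for all $i$.
\end{con}
This is Condition 1 of \cite{Qing} without the bound on the condition number of $P$. From now on $n$ is large. The positive constants $c$ and $C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $K$ and $c_0$ unless stated otherwise. Set
\[
\eps=\frac{\sqrt{\gamma\log n}}{\sigma_K(P)\sqrt{\rho n}} .
\]

\begin{thm}\label{Main}
Let $A$ follow WDCMM, with or without pure nodes. Suppose that Assumptions \ref{A1} and \ref{A2} and Condition \ref{C1} hold. With probability $1-o(n^{-5})$, the output of Algorithm \ref{Alg} satisfies
\[
L(\hat\Pi,\Pi)\le CP_{\max}\,\omega(C\eps).
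\]
\end{thm}
The proof is in Appendix \ref{AppMain}. The theorem makes no identifiability assumption, and $\omega(0)$ plays the role of a bias. The next three statements, proved in Appendix \ref{AppMod}, turn it into explicit rates.

\begin{lem}\label{Mod}
Under Condition \ref{C1}, the following hold.
\begin{itemize}
\item[(a)] $\omega(\delta)\ge c\min\{\delta,1\}$.
\item[(b)] $\omega(0)=0$ if and only if $g>0$. In that case $\omega(\delta)\le C\delta/g$ for all $\delta\ge0$.
\item[(c)] If the network is $r$-scattered with $r>0$, then $\omega(\delta)\le C\delta/r$ for $0\le\delta\le cr^2$.
\end{itemize}
\end{lem}

\begin{prop}\label{Fast}
In the setting of Theorem \ref{Main}, let the network be $r$-scattered with $r>0$ and $\eps\le cr^2$. Then $L(\hat\Pi,\Pi)\le CP_{\max}\eps/r$ with probability $1-o(n^{-5})$. This also holds for the fast version when $\zeta\le cr$.
\end{prop}

\begin{prop}\label{Random}
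Let $K\ge3$, let $\theta$ be as in Condition \ref{C1}, and let the rows of $\Pi$ be independent draws from a density on $\Delta$ that lies between two positive constants. With probability $1-o(n^{-5})$, we have $\sigma_K(\Pi'\Pi)\ge cn$ and $\omega(\delta)\le C(\delta+\log n/n)$ for all $\delta\ge0$. Here $c$ and $C$ also depend on the density bounds.
\end{prop}

In the examples, $P_{\max}$ is treated as a constant, as it is in the examples of \cite{Qing}.

\begin{Ex}
(\textbf{Pure nodes.}) Here $\D=\Delta$ and $g=1$. The error is $O(\eps)$, which is the conclusion of Theorem 1 of \cite{Qing}.
\end{Ex}

\begin{Ex}
(\textbf{Every node is highly mixed.}) Suppose that $S$ is a multiple of the identity and that the convex hull of the memberships is $\{\pi\in\Delta:\max_k\pi(k)\le b\}$ for a fixed $b>2/K$. All coordinates of points in $B_r$ are at most $(1+\sqrt{1+K(K-1)r^2})/K$. So the network is $r$-scattered for a fixed $r>0$, and the error is again $O(\eps)$. For $K=10$, no membership needs to exceed $0.21$.
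\end{Ex}

\begin{Ex}
(\textbf{Beyond sufficient scattering.}) Let $K=3$ and $a=(0.9,0.9,-0.8)'$. Let the rows of $X$ generate the cone $\{x\ge0:a'x\ge0\}$. The point $(1,1,4)'/6$ of $B_0$ lies outside this cone, so the network is not even $0$-scattered. However, the vertices of $\D$ are $e_1,e_2,e_3$ and $a$. Hence $g=0.1$ and the error is $O(\eps)$.
\end{Ex}

\begin{Ex}
(\textbf{Memberships from a density.}) In the setting of Proposition \ref{Random}, Theorem \ref{Main} applied conditionally on $\Pi$ gives the error $O(\eps+\log n/n)$. On the other hand,
\[
\mathbb{P}\Big(\max_{i,k}\Pi(i,k)>1-t\Big)\le Cnt^{K-1}.
\]
With probability $0.99$, every estimate that has a pure row therefore has error at least $cn^{-1/(K-1)}$. This applies to ScD, which returns its selected corners as pure rows. When $\eps\asymp\sqrt{\log n/n}$ and $K\ge4$, MaxDet is better by a power of $n$.
\end{Ex}

\begin{rem}
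The factor $P_{\max}$ is not displayed in \cite{Qing}, but it is needed, up to $\sqrt{\log n}$, even with pure nodes. Take $K=2$, $P(1,2)=b\ge2$, $\theta\equiv\sqrt\rho$, and Normal weights with standard deviation $\sigma_A\le\rho\sqrt n$. Give node 1 the membership $(1,0)$, and split the other nodes evenly between $(0,1)$ and $(\frac12,\frac12)$.

Now replace the first row of $\Theta\Pi$ by $\sqrt\rho(1,t)$, with $t=c\sigma_A/(b\rho\sqrt n)$. The Kullback--Leibler divergence between the two models is $O(c^2)$. The new model has a representation with unit diagonal in which node 1 is still pure. In it, the mixed nodes have memberships proportional to $(\sqrt{1+2bt+t^2},\,1-t)$. An error of order $bt\asymp P_{\max}\eps/\sqrt{\log n}$ is thus unavoidable.
\end{rem}

\section{Minimax Optimality}\label{SecLower}
To answer Q (3), let $A(i,j)\sim\mathrm{Normal}(\Omega(i,j),\sigma_A^2)$. For $0<\beta\le1$, let $\mathcal{M}$ be the set of triples $(\Theta,\Pi,P)$ that satisfy Condition \ref{C1}, $P_{\max}\le c_0$ and $\sigma_K(P)\ge\beta$. On this set
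\[
\eps\le c_0\eps_*,\qquad\text{where}\quad\eps_*=\frac{\sigma_A\sqrt{\log n}}{\beta\rho\sqrt n}.
\]
The minimax error of a subclass $\mathcal{M}_0\subset\mathcal{M}$ is
\[
\mathcal{R}(\mathcal{M}_0)=\inf\Big\{t\ge0:\ \inf_{\hat\Pi}\sup_{\mathcal{M}_0}\mathbb{P}\big(L(\hat\Pi,\Pi)>t\big)\le\tfrac14\Big\}.
\]

\begin{thm}\label{Minimax}
Let $K\ge3$, let $c_0$ and $C_1$ be large enough in terms of $K$, and let $0<\eps_*\le1$.
\begin{itemize}
\item[(a)] Let $\varphi$ be nondecreasing and concave on $[0,1]$, with $\varphi(\delta)\ge C_1\delta$. Let $\mathcal{M}_\varphi\subset\mathcal{M}$ be the subclass on which $\omega\le\varphi$ on $[0,1]$. Then
\[
\mathcal{R}(\mathcal{M}_\varphi)\asymp\min\{1,\varphi(\eps_*)\}.
\]
\item[(b)] For $0<r\le1$, let $\mathcal{M}^r\subset\mathcal{M}$ be the $r$-scattered subclass. Then
\[
\mathcal{R}(\mathcal{M}^r)\asymp\begin{cases}\eps_*/r&\text{if }\eps_*\le cr^2,\\ 1&\text{if }\eps_*\ge Cr^2.\end{cases}
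\]
\end{itemize}
Algorithm \ref{Alg} attains all of these rates simultaneously.
\end{thm}
The proof is in Appendix \ref{AppLower}. The quantities $\varphi$, $r$, $\beta$, $\rho$ and $\sigma_A$ may depend on $n$, and the lower bounds hold even if $\Theta$ and $P$ are known. By part (a), when $\eps_*\to0$, the pure-node rate is attainable over $\mathcal{M}_\varphi$ exactly when $\varphi(\eps_*)=O(\eps_*)$. By part (b), a constant-factor increase in the noise can raise the minimax error from order $r$ to order one.

\section{Conclusion}\label{SecEnd}
The node-wise rate of \cite{Qing} does not require pure nodes. It holds whenever the volume modulus is linear, and in general the modulus gives a bound that is optimal in the sense of Theorem \ref{Minimax}. Three questions remain. We have located the jump in Theorem \ref{Minimax}(b) only up to a constant factor. Our constants and running times are for fixed $K$. Finally, we have kept all degrees of the same order, and it would be useful to combine the modulus with the node-specific rates of \cite{KeWang}.

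\appendix
\section{Proof of Theorem \ref{Main}}\label{AppMain}
Condition \ref{C1} gives $\sum_i\Pi(i,k)\ge\sum_i\Pi(i,k)^2\ge n/c_0$, so $S(k,k)\asymp\sqrt\rho$. The rows $x_i'$ of $X$ therefore satisfy
\begin{equation}\label{Facts}
x_i'\one\ge c,\qquad\|x_i\|\le C,\qquad\sigma_K(X)\ge c\sqrt n .
\end{equation}
Hence all singular values of $Q_0$ are of order $\sqrt n$. From $U=XQ_0^{-1}$ and $\Lambda=Q_0SPSQ_0'$, we get
\[
\|U\|_{2\to\infty}\le C/\sqrt n,\qquad\sigma_K(\Omega)\ge c\,\sigma_K(P)\rho n,\qquad\|\Omega\|\le CP_{\max}\rho n .
\]

The first lemma is a leave-one-out bound in the manner of \cite{AFWZ}. We include its proof to show that no condition number enters.

\begin{lem}\label{Spec}
If $\eps\le c$, then with probability $1-o(n^{-5})$ there is an orthogonal matrix $H$ with
\[
\|\hat UH-U\|_{2\to\infty}\le C\eps/\sqrt n,\qquad\|H'\hat\Lambda H-\Lambda\|\le C\eps P_{\max}\rho n .
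\]
\end{lem}
\begin{proof}
Let $\sigma^2=\gamma\theta_{\max}^2$ and $T=\sigma\sqrt{n\log n}$. Assumption \ref{A2} gives $\tau\log n\le T$. Form $W$ from $A-\Omega$ by setting to zero the entries of magnitude above $\tau$. Then $W=A-\Omega$ with probability $1-o(n^{-5})$. The upper entries of $W$ are independent, are bounded by $\tau$, and have second moments at most $\sigma^2$. By Cauchy--Schwarz, their means are at most $\sigma n^{-2}$ in magnitude.

By the matrix and scalar Bernstein inequalities \cite{Tropp}, each of the bounds
\begin{equation}\label{Bern}
\|W\|\le CT,\qquad|W(i,:)v|\le CT\|v\|_\infty
\end{equation}
holds with probability at least $1-n^{-10}$, where $v$ is any given vector independent of row $i$. Put $t_0=2/\sigma_K(\Omega)$, so that $t_0T\le C\eps$. We may then assume that $t_0\|W\|\le C\eps\le1/2$.

Let $W^{(i)}$ be $W$ with row and column $i$ set to zero, so that $\|W^{(i)}\|\le\|W\|$. For a column $u$ of $U$ and $|t|\le t_0$, define
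\[
y=(I-tW)^{-1}u,\qquad y^{(i)}=(I-tW^{(i)})^{-1}u,\qquad m=\|y-u\|_\infty,
\]
with $y^{(i)}=0$ if the inverse does not exist. Apply \eqref{Bern} with $v=y^{(i)}$ for all $i$, all $u$, and all $t\in\{jt_0/n:|j|\le n\}$. We have
\[
y-u=tWy,\qquad y-y^{(i)}=t(I-tW^{(i)})^{-1}(W-W^{(i)})y .
\]
The vector $(W-W^{(i)})y$ has $i$-th entry $(Wy)(i)$, and its $j$-th entry is $W(j,i)y(i)$ for $j\ne i$. Thus
\[
\|y-y^{(i)}\|\le2m+C\eps\|y\|_\infty\le C(m+n^{-1/2}).
\]
It follows that
\[
|y(i)-u(i)|\le t_0|W(i,:)y^{(i)}|+t_0\|W\|\,\|y-y^{(i)}\|\le C\eps(m+n^{-1/2}).
\]
Maximizing over $i$ gives $m\le C\eps/\sqrt n$. This extends to all $|t|\le t_0$, because $\|dy/dt\|\le4\|W\|$.

Let $(\hat\lambda,\hat u)$ be one of the $K$ leading eigenpairs of $A$. By Weyl's inequality, $t=1/\hat\lambda$ satisfies $|t|\le t_0$. Also $(I-tW)\hat u=t\Omega\hat u=Ub$ for some $b$ with $\|b\|\le2$. Hence $\hat u=(I-tW)^{-1}Ub$, and so $\hat U=UB+Y$ with $\|Y\|_{2\to\infty}\le C\eps/\sqrt n$.

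Since $\|Y\|\le C\eps$, the singular values of $B$ are $1+O(\eps)$. So $\|BH-I\|\le C\eps$ for some orthogonal $H$, which gives the first claim. The second follows from $H'\hat\Lambda H=(\hat UH)'A(\hat UH)$, together with $\|\hat UH-U\|\le C\eps$ and $\|W\|\le C\eps\|\Omega\|$.
\end{proof}

The next lemma shows that the constraints in \eqref{Program} need no slack parameter.

\begin{lem}\label{Poly}
Let $\|\tilde X-X\|_{2\to\infty}\le\delta\le c$, and let $\tilde\D=\{a:\tilde Xa\ge0,\ \one'\tilde Xa=n\}$. Then $\D$ and $\tilde\D$ lie in the ball of radius $C$, and their Hausdorff distance is at most $C\delta$.
\end{lem}
\begin{proof}
The matrix $\tilde X$ also satisfies \eqref{Facts}, with other constants. For $a\in\tilde\D$,
\[
cn\|a\|^2\le\|\tilde Xa\|^2\le\|\tilde Xa\|_\infty\,\one'\tilde Xa\le Cn\|a\|,
\]
so $\|a\|\le C$. The same argument applies to $\D$. For $a\in\D$, the entries of $\tilde Xa$ are at least $-C\delta$, and those of $\tilde X\one$ are at least $c$. For a suitable constant $C_2$, the vector $b=a+C_2\delta\one$ therefore has $\tilde Xb\ge0$ and $\one'\tilde Xb/n=1+O(\delta)$. Rescaling $b$ gives a point of $\tilde\D$ within $C\delta$ of $a$. Exchanging $X$ and $\tilde X$ gives the other direction.
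\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Since $L\le2$ and $P_{\max}\ge1$, Lemma \ref{Mod}(a) lets us assume that $\eps\le c$. Work on the event of Lemma \ref{Spec}, and put $\tilde X=\hat UHQ_0$. Then $\|\tilde X-X\|_{2\to\infty}\le C\eps$.

Write $\hat Q=HQ_0\hat M$. Then $\hat M$ maximizes $|\det|$ among matrices with columns in $\tilde\D$. By Lemma \ref{Poly}, one such matrix is within $C\eps$ of $I$, so
\begin{equation}\label{NearMax}
|\det\hat M|\ge1-C\eps .
\end{equation}
By the same lemma, $\hat M$ is within $C\eps$ of a matrix $M$ with columns in $\D$. Both matrices are bounded, so $|\det M|\ge1-C\eps$. Put $\bar\omega=\omega(C\eps)$, and note that $\eps\le C\bar\omega$ by Lemma \ref{Mod}(a). After relabeling the estimated communities, $\|\hat M-I\|\le C\bar\omega$.

We may assume that $P_{\max}\bar\omega\le c$, since the claim is trivial otherwise. Then $\|\hat U\hat Q-X\|_{2\to\infty}\le C\bar\omega$, and
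\[
\hat Q^{-1}\hat\Lambda(\hat Q^{-1})'=\hat M^{-1}Q_0^{-1}(H'\hat\Lambda H)(Q_0^{-1})'(\hat M^{-1})'=SPS+O(P_{\max}\rho\bar\omega).
\]
The diagonal entries of $SPS$ are $S(k,k)^2\asymp\rho$, so $\|\hat S-S\|\le CP_{\max}\sqrt\rho\,\bar\omega$. Therefore $\|\hat Z-\Theta\Pi\|_{2\to\infty}\le CP_{\max}\sqrt\rho\,\bar\omega$. Row $i$ of $\Theta\Pi$ has $\ell_1$ norm $\theta(i)\ge\sqrt\rho/c_0$, and normalizing the rows completes the proof.
\end{proof}

\section{Bounds on the volume modulus}\label{AppMod}
Let $\bar e=\one/K$, and let $h=1/\sqrt{K(K-1)}$ be the inradius of $\Delta$. In the hyperplane $\{x:\one'x=1\}$, let $B$ be a compact convex set with $\bar e$ in its relative interior, and define
\[
B^\circ=\{a:\ \one'a=1,\ a'x\ge0\text{ for all }x\in B\}.
\]
Since $a'x=1/K+(a-\bar e)'(x-\bar e)$, this is the usual polar about $\bar e$, scaled by $-1/K$. Thus the polar of an intersection is the convex hull of the polars, and $\Delta^\circ=\Delta$. The polar of the ball of radius $R$ about $\bar e$ is the ball of radius $1/(KR)$.

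We use the following observation twice. Suppose that all columns of $M$ have norm at most one and that $|\det M|\ge1-\delta>1/2$. By Hadamard's inequality, each column $a$ has $\|a\|\ge1-\delta$. For any convex combination $a=\sum_vw_vv$, it follows that
\begin{equation}\label{Var}
\sum_vw_v(1-\|v\|^2)+\sum_vw_v\|v-a\|^2=1-\|a\|^2\le2\delta .
\end{equation}
Also, no two columns are within $1/4$ of the same $e_k$, since subtracting one from the other would give $|\det M|\le1/2$.

\begin{proof}[Proof of Lemma \ref{Mod}]
(a) Take $M=(1-t)I+t\one\one'/K$ with $t=\min\{\delta,1\}/K$. Its columns are in $\Delta$, and $\det M=(1-t)^{K-1}\ge1-\delta$. All its entries are at least $t/K$, so $\dist(M)\ge t/K$.

(b) If $g\le0$, then $\omega(0)>0$ by definition. Let $g>0$, and let $M$ have columns in $\D$ with $|\det M|\ge1-\delta$. Write $M=\mathbb{E}V$, where the columns of $V$ are independent random vertices of $\D$. Let $p$ be the probability that $V$ is not a permutation matrix. By multilinearity,
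\[
1-\delta\le|\mathbb{E}\det V|\le1-gp,
\]
so $p\le\delta/g$. As $\D$ lies in a ball of radius $C$, we may assume that $\delta/g\le1/2$. Then some $\mathcal{P}$ has $\mathbb{P}(V=\mathcal{P})\ge1/(2K!)$. A matrix that differs from $\mathcal{P}$ in exactly one column is not a permutation. By independence, $\mathbb{P}(Ve_k\ne\mathcal{P}e_k)\le2K!\,p$ for each $k$. Hence $\dist(M)\le Cp\le C\delta/g$.

(c) We have $\D\subset B_r^\circ$, and we prove the bound for all matrices with columns in $B_r^\circ$. The set $B_r$ is the intersection of $\Delta$ with the ball of radius $\sqrt{h^2+r^2}$ about $\bar e$. So each column is a convex combination $a=w_0z+\sum_kw_ke_k$, where
\[
\|z\|^2\le\frac1K+\frac1{K^2(h^2+r^2)}\le1-cr^2 .
\]
Inequality \eqref{Var} gives $w_0\le C\delta/r^2$ and $w_0\|z-a\|^2\le2\delta$. Multiplying these gives $w_0\|z-a\|\le C\delta/r$.

When $\delta/r^2$ is small enough, $w_0\le1/2$, so some $w_k\ge1/(2K)$. Then \eqref{Var} gives $\|e_k-a\|\le\sqrt{4K\delta}\le1/4$. For $l\ne k$ we thus have $\|e_l-a\|\ge1$, and so $\sum_{l\ne k}w_l\|e_l-a\|\le2\delta$. Since $w_0(z-a)+\sum_lw_l(e_l-a)=0$,
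\[
\frac{\|e_k-a\|}{2K}\le w_0\|z-a\|+\sum_{l\ne k}w_l\|e_l-a\|\le\frac{C\delta}r .
\]
Different columns have different indices $k$, so $\dist(M)\le C\delta/r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Fast}]
For Algorithm \ref{Alg}, combine Theorem \ref{Main} with Lemma \ref{Mod}(c). The proof of the theorem uses only feasibility and \eqref{NearMax}, so it remains to verify \eqref{NearMax} for the fast version.

Let $a\in\D$, and note that $a(k)\le\|a\|\le1$. Replacing column $k$ of $I$ by $e_k+t(a-e_k)$ gives determinant $1-t(1-a(k))$. Lemma \ref{Mod}(c), applied for small $t>0$, yields
\begin{equation}\label{Sharp}
\|a-e_k\|\le C(1-a(k))/r .
\end{equation}
In the coordinates $q=HQ_0a$, one of the linear programs maximizes $(e_k+f)'a$ over $\tilde\D$ for some $f$ with $\|f\|\le C\zeta$, because $Q_0$ is well conditioned. By Lemma \ref{Poly}, its solution is within $C\eps$ of a point $a\in\D$ with $(e_k+f)'(a-e_k)\ge-C\eps$. Thus
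\[
1-a(k)\le C\zeta\|a-e_k\|+C\eps .
\]
For $\zeta\le cr$, this and \eqref{Sharp} give $1-a(k)\le C\eps$ and $\|a-e_k\|\le C\eps/r$. The matrix formed by these solutions for $k=1,\dots,K$ has determinant at least $1-C\eps-C(\eps/r)^2$. This is at least $1-C\eps$, because $\eps\le r^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Random}]
The bound on $\sigma_K(\Pi'\Pi)$ follows from Hoeffding's inequality. By the net theorem of \cite{HW}, with probability $1-O(n^{-6})$ every open halfspace of probability at least $C\log n/n$ contains a row of $\Pi$. Work on these two events.

Fix $r>0$ with $\frac1{K-1}+r^2<\frac1{K-2}$. No point of $B_r$ has two zero coordinates. By compactness, the second smallest coordinate is at least $c$ on $B_r$.

Suppose that $a\in\D$ and $x\in B_r$ satisfy $a'x=-t<0$, where necessarily $t\le C$. Put $b=\sqrt\rho S^{-1}a$ and $\pi=Sx/(\one'Sx)$. Then $\|b\|\le C$, $\Pi b\ge0$ and $b'\pi\le-ct$. All coordinates of $\pi$ are at least $c$, except possibly one, say the $k$-th. Fix $l\ne k$ and a small constant $c_1$, and consider the points
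\[
\pi+u+y(e_k-e_l),\qquad0<y<c_1t,\quad\one'u=u(k)=0,\quad\|u\|\le c_1,\quad b'u\le0 .
\]
They lie in $\Delta$ and in the halfspace $\{z:b'z<0\}$, and they fill a volume of at least $ct$. That halfspace contains no row of $\Pi$. Hence $t\le t_n:=C\log n/n$.

It follows that $(a+t_n\one)/(1+Kt_n)\in B_r^\circ$ for every $a\in\D$. This map changes columns and determinants by $O(t_n)$. The proof of Lemma \ref{Mod}(c) then gives $\omega(\delta)\le C(\delta+t_n)$ for $\delta\le c$. For larger $\delta$, use the boundedness of $\D$.
\end{proof}

\section{Proof of Theorem \ref{Minimax}}\label{AppLower}
Assumptions \ref{A1} and \ref{A2} hold with $\tau=4\sigma_A\sqrt{\log n}$. The upper bounds follow from Theorem \ref{Main}, Proposition \ref{Fast}, the concavity of $\varphi$, and $L\le2$.

For the lower bounds, we place almost all nodes in the intersection of the simplex and a rotated copy of it. A bounded number of hidden nodes decide which of the two is the true simplex. All constants below depend only on $K$.

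\medskip\noindent\textbf{Step 1: two priors.}
Let $\eta=c_1\eps_*$ with $c_1$ small, and let $0<\alpha\le1/2$ be chosen later. Since $K\ge3$, there is a rotation $G$ with $G\one=\one$ and $\|G-I\|=\alpha$. In the space $\one^\perp$, define
\[
\Delta_0=\Delta-\bar e,\qquad\Delta_1=G\Delta_0,\qquad F_0=\Delta_0\cap(1+\eta)\Delta_1,\qquad F_1=\Delta_1\cap(1+\eta)\Delta_0 .
\]
Each $F_b$ has at most $4^K$ vertices, all of norm at most one. It contains $\Delta_0\cap\Delta_1$, which in turn contains $F_b/(1+\eta)$ and the ball of radius $h$.

We first give the nodes reference positions $\xi_i\in\Delta_0\cap\Delta_1$. Let $m=\lfloor c_2n\rfloor$. For each $b\in\{0,1\}$ and each vertex $v$ of $F_b$, put a group of $m$ nodes at $v/(1+\eta)$. Put one more group of $m$ nodes at $0$. Put all remaining nodes at the point that makes $\sum_i\xi_i=0$. This point has norm at most $h$ if $c_2$ is small.

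Prior $b$ modifies these positions by independent uniform choices. For each vertex $v$ of $F_b$, it moves one random node of the corresponding group to $v$. It also moves one random node of the group at $0$ so as to restore $\sum_i\xi_i=0$. This last move has length at most $4^K\eta\le h$. The convex hull of the positions is then exactly $F_b$.

Node $i$ has membership $\bar e+\xi_i$ under prior $0$, and $\bar e+G'\xi_i$ under prior $1$. Take $\theta\equiv\sqrt\rho$ and $P=\beta I+(1-\beta)\one\one'$, so that $\sigma_K(P)=\beta$ and $P_{\max}=1$. Under both priors, $X=K\Pi$ and
\begin{equation}\label{Mean}
\Omega(i,j)=\rho(1-\beta+\beta/K)+\rho\beta\,\xi_i'\xi_j .
\end{equation}
The convex hull of the group locations contains the ball of radius $h/2$, and each location keeps at least $m-1$ nodes. Hence $\sigma_K(\Pi'\Pi)\ge cn$, and both priors are supported on $\mathcal{M}$.

\medskip\noindent\textbf{Step 2: separation.}
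Let $\Pi_0$ and $\Pi_1$ be in the supports of the two priors. Every group has a node that is moved in neither. Also $(G'-\mathcal{P})\one=0$, and $\|I-\mathcal{P}\|\ge1$ for $\mathcal{P}\ne I$. Therefore
\[
L(\Pi_0,\Pi_1)\ge\frac h2\min_{\mathcal{P}}\|G'-\mathcal{P}\|=\frac{h\alpha}2 .
\]

\medskip\noindent\textbf{Step 3: indistinguishability.}
We use the second-moment method for sparse alternatives \cite{IS}. Let $\mathbb{P}_*$ be the Normal law with mean \eqref{Mean} at the reference positions, and let $\mathbb{P}_b$ be the law of $A$ under prior $b$. Let $J$ be the set of moved nodes, so that $|J|\le4^K+1$. The resulting change $D_J$ of the mean vanishes outside the rows and columns in $J$, and its entries are $O(\rho\beta\eta)$. For an independent copy $\bar J$ of $J$,
\[
\frac1{\sigma_A^2}\sum_{i\le j}D_J(i,j)D_{\bar J}(i,j)\le\kappa\Big(|J\cap\bar J|+\frac1n\Big),\qquad\kappa=\frac{Cn(\rho\beta\eta)^2}{\sigma_A^2}=Cc_1^2\log n .
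\]
Choose $c_1$ so that $\kappa\le\frac12\log n$. The expectation of the exponential of the left side equals $1+\chi^2(\mathbb{P}_b\|\mathbb{P}_*)$. In each group, the two choices coincide with probability $1/m$, independently across groups. Thus
\[
1+\chi^2(\mathbb{P}_b\|\mathbb{P}_*)\le e^{\kappa/n}(1+e^\kappa/m)^{4^K+1}=1+o(1).
\]
So $\mathbb{P}_0$ and $\mathbb{P}_1$ are at total variation distance $o(1)$. The loss $L$ satisfies the triangle inequality. By Step 2, every estimator therefore has $L\ge h\alpha/4$ with probability at least $1/2-o(1)$ under one of the priors. Any class that supports both priors thus has $\mathcal{R}\ge h\alpha/4$.

It remains to choose $\alpha$. We check the class constraints for prior $0$. The check for prior $1$ is the same with $G'$ in place of $G$.

\medskip\noindent\textbf{Step 4: part (a).}
By polarity, $\D=\conv\{e_1,\dots,e_K,z_1,\dots,z_K\}$, where $z_k=\bar e+G(e_k-\bar e)/(1+\eta)$. These points satisfy $\|z_k\|^2\le1-c\eta$ and $\|z_k-e_k\|\le\alpha+\eta$.

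Let $\alpha$, $\eta$ and $\delta$ be below a small constant. Let $a$ be a column of a matrix with columns in $\D$ and absolute determinant at least $1-\delta$. Write $a$ as a convex combination of the $2K$ points. One weight is at least $1/(2K)$, so \eqref{Var} shows that $a$ is within $1/4$ of some $e_k$. By \eqref{Var} again, the points with index $l\ne k$ have total weight $O(\delta)$, and $z_k$ has weight at most $\min\{1,C\delta/\eta\}$. Different columns have different indices $k$, and hence
\[
\omega(\delta)\le C_3\big(\delta+\alpha\min\{1,\delta/\eta\}\big).
\]
After increasing $C_3$, this holds for all $\delta$, because $\omega\le2$.

Take $\alpha=c_3\min\{1,\varphi(\eta)\}$ with $c_3\le1/(2C_3)$ small. Concavity and monotonicity give $\varphi(\delta)\ge\varphi(\eta)\min\{1,\delta/\eta\}$. Hence $\omega\le\varphi$ on $[0,1]$ once $C_1\ge2C_3$. Finally $\varphi(\eta)\ge c_1\varphi(\eps_*)$, which proves (a).

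\medskip\noindent\textbf{Step 5: part (b).}
The network is $r$-scattered if every $\xi\in\Delta_0$ with $\|\xi\|^2\le h^2+r^2$ lies in $(1+\eta)\Delta_1$.

If $\eps_*\ge Cr^2$, then $\sqrt{h^2+r^2}\le(1+\eta)h$, and this holds for every rotation. Taking $\alpha=1/2$ gives $\mathcal{R}\ge c$.

If $\eps_*\le r^2$, take $\alpha=c_4\eta/r$ with $c_4$ small, so that $\alpha\le r/2$. Let $\nu_0$ be a unit outer facet normal of $\Delta_0$, and let $\nu_1=G\nu_0$. We must show that $t=\xi'\nu_1$ is at most $(1+\eta)h$, and we may assume that $t\ge h$. Then $\xi=t\nu_1+u$ with $u\perp\nu_1$ and $\|u\|\le r$. Since $\|\nu_0-\nu_1\|\le\alpha$,
\[
h\ge\xi'\nu_0\ge t(1-\alpha^2/2)-r\alpha .
\]
Thus $t\le h(1+Cr\alpha)\le(1+\eta)h$. This gives $\mathcal{R}\ge c\eps_*/r$ and completes the proof. \qed

\end{document}
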